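# Optimal Stochastic Convex Learning under Commit Budgets in Heterogeneous Edge Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge devices that train a model together differ in speed, and each can afford only a few exchanges, or *commits*, with the parameter server. The ADSP model of Hu, Wang and Wu keeps all workers busy and has them commit equally often, at evenly spaced times. This paper determines how much can be gained by spending the same commits differently. We consider smooth convex losses in high dimension, one unbiased gradient oracle of bounded variance shared by all workers, and instantaneous commits.

For arbitrary fixed worker speeds and any convex commit budget allowing two commits per worker, we find the min-max error up to an absolute constant. The lower bound covers randomized protocols with arbitrary local training and data-dependent commit times. For $M$ identical workers with $K$ steps and $R$ commits each, the communication term is of order $(MKR)^{-2/5}$, where synchronous rounds give $R^{-2}$.

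At a fixed total number of commits, keeping all commit counts within one of each other, as ADSP's timers do, multiplies the optimal error by $O(M^{2/5})$. This is tight up to a factor $(\log M)^{2/5}$. Allowing a difference of two reduces the worst-case factor to $\Theta(M^{2/9})$.

## 1 Introduction

Cameras, phones and industrial sensors increasingly train shared models where their data is collected. Each device computes stochastic gradients locally and occasionally contacts a parameter server (PS). These devices differ widely in speed. Their commits are also limited, by batteries, metered links or the capacity of the PS.

ADSP (Hu, Wang and Wu 2020) addresses this setting with three rules: no worker waits, all workers make the same number of commits, and a timer spaces those commits evenly. Its convergence theorem gives $O(\sqrt T)$ regret over $T$ steps when commit counts differ by at most a constant $\epsilon$. That theorem does not tell us how close these rules come to the best use of the hardware and the commits.

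We answer this question for smooth stochastic convex learning, under the assumptions of Sec. 2.1: a common oracle, fixed speeds, instantaneous commits, bounded queries and unrestricted dimension. The main findings are as follows.

▷ We determine the min-max error, with no logarithmic gap, for every speed profile and every convex commit budget allowing two commits per worker (Theorem 1). A fixed timetable attains it. Continuous local training and event-triggered commits can improve on that timetable by at most a constant factor in the worst case.

▷ The constant $\epsilon$ matters. With $\epsilon=1$, no protocol does much better than synchronous mini-batching or the fastest worker alone. With $\epsilon=2$, the optimum for equal per-worker budgets is already attained (Theorem 2).

▷ Compared with the best use of the same total number of commits, the worst-case loss in error is $\tilde\Theta(M^{2/5})$ for $\epsilon=1$ and $\Theta(M^{2/9})$ for $\epsilon=2$ (Theorem 3).

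## 2 Background and Motivation

### 2.1 Stochastic Optimization in the PS Architecture

Scale the training time to $1$. Worker $i$ performs one *step*, meaning one stochastic gradient, at a time. A step runs to completion and takes time $1/K_i$, where $K_1\ge\dots\ge K_M\ge1$ are integers.

**Assumptions:**

1. *The loss $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a global minimizer of norm at most $B$.*
2. *A step at $W$, on any worker, uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla f(W)$ and $\mathbb E\|g-\nabla f(W)\|^2\le\sigma^2$.*
3. *Query points and the output have norm at most $\rho$, for an arbitrary fixed $\rho\ge B$.*
4. *All communication happens in commits. A commit is an instantaneous exchange of arbitrary messages between the PS and one worker. Either side may start one at any time.*

We assume smoothness because, without it, parallel steps give no worst-case benefit for Lipschitz sample losses in high dimension (Woodworth et al. 2018).

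A *protocol* tells each party, worker or PS, what to do as a measurable function of a shared random seed, the clock and its own history. Simultaneous events are handled one at a time in a fixed order of priority, finished steps first. At time $1$ the PS outputs $\hat W$.

A *budget* is a compact convex set $\mathcal R\subset[0,\infty)^M$ that contains $(2,\dots,2)$ and is closed under decreasing coordinates. The vector of commit counts must lie in $\mathcal R$, whatever the oracle returns. This covers caps on single workers, on groups of workers and on the PS. Define
$$\mathrm{err}(\mathcal R)=\sup_d\ \inf_{\text{protocol}}\ \sup_{f,\ \text{oracle}}\ \mathbb E\big[f(\hat W)-\min f\big].$$
All constants hidden in $O,\Omega,\Theta$ are absolute.

### 2.2 Existing Bounds

The closest work is Woodworth, Bullins, Shamir and Srebro (2021). They study $M$ identical workers, each making $K$ steps in total over $R$ synchronous rounds. Up to a factor $O(\log^2 M)$, and capped at $LB^2$, the min-max error is
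$$\frac{LB^2}{K^2}+\frac{\sigma B}{\sqrt{MK}}+\min\Big\{\frac{\sigma B}{\sqrt K},\ \frac{LB^2}{R^2}\Big\}.\tag{1}$$
The earlier bounds of Woodworth et al. (2018) allow any fixed dependency graph. They depend only on its depth and size, so they do not reflect the number of commits.

Tyurin and Richtárik (2023) find optimal time complexities for unequal speeds when communication is free. Tyurin et al. (2024) and Fradin, Richtárik and Tyurin (2025) charge time for messages but do not cap their number. To our knowledge, the optimal error under a commit budget with a free timetable was not known, even for identical workers.

We use several existing ideas. The upper bound combines the accelerated method of Lan (2012) with partial participation, as in federated learning (McMahan et al. 2017). The hard loss is a variant of Nesterov's (2004) chain. It uses a flat region and a random rotation (Woodworth and Srebro 2016), an oracle that rarely reveals the next direction (Arjevani et al. 2023), and links of bounded slope (Woodworth et al. 2021). The main new step is Lemma 2, which charges progress along the chain to individual commits under an adaptive timetable.

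### 2.3 Impact of Commit Timing

Take $L=B=\sigma=1$ and $M$ identical workers, each with $M$ steps and two commits. With synchronous rounds, (1) gives error $\Theta(M^{-1/2})$, which one worker achieves alone.

Now split the workers into $M^{2/5}$ groups and the time into $M^{2/5}$ slots. Each group pulls the model at the start of its slot, pushes gradients at the end, and otherwise idles. The PS makes $M^{2/5}$ accelerated updates with batches of size $M^{6/5}$, and the error falls to $O(M^{-4/5})$.

Each worker is now busy for only an $M^{-2/5}$ fraction of the time. The no-waiting principle suggests that the remaining time could be used to do better. Theorem 1 shows that it cannot.

## 3 Relay Overview

We call the general form of this timetable *Relay*. It uses the following result.

**Fact (Lan 2012).** Under Assumption 1, suppose that unbiased gradients of variance at most $\sigma^2/b$ are available. Then $N$ iterations of the AC-SA method, with suitable step sizes, have expected error $O(LB^2/N^2+\sigma B/\sqrt{Nb})$. Its queries and output lie in the ball of radius $B$.

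**Algorithm 1: Relay.** The inputs are a number of slots $N$ and integers $0\le a_i\le N$.

1. Divide the time into $N$ equal slots, each with load zero. Set $b_i=\lfloor K_i/N\rfloor$.
2. For each worker $i$ in turn, assign it to the $a_i$ least loaded slots and add $b_i$ to their loads. Let $b$ be the smallest final load.
3. At the start of a slot, the PS commits with each assigned worker and sends the current AC-SA query point. Worker $i$ computes $b_i$ gradients there.
4. At the end of the slot, the PS commits with these workers again, averages $b$ of their gradients, and performs one AC-SA iteration.

Worker $i$ makes $2a_i$ commits. There are two fallbacks. The fastest worker can run AC-SA alone and commit once. The PS can also output $0$, with error at most $LB^2/2$.

## 4 Optimality Analysis

### 4.1 The Impact of the Budget on the Error

For a positive function $S$ on $\{1,\dots,K_1\}$, define
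$$\Phi[S]=\min\Big\{LB^2,\ \min_{1\le N\le K_1}\Big(\frac{LB^2}{N^2}+\frac{\sigma B}{\sqrt{S(N)}}\Big)\Big\}.$$
Here $S(N)$ represents the number of useful gradients available to a run with $N$ sequential updates. For a budget $\mathcal R$, let
$$S_{\mathcal R}(N)=K_1+\max_{r\in\mathcal R}\sum_{i:K_i\ge N}K_i\min\Big\{1,\frac{r_i}{N}\Big\}.\tag{2}$$

**Theorem 1 (Min-max error).** *Under Assumptions 1–4, for all speeds and every budget, $\mathrm{err}(\mathcal R)=\Theta(\Phi[S_{\mathcal R}])$. Relay or one of its fallbacks attains this order.*

In (2), a worker contributes only if it can finish a step within one update. Its contribution is then scaled by the fraction of updates for which it can afford a commit. The term $K_1$ is what the fastest worker provides alone. The proof is in Appendix A.

**Corollary 1.** *For $M$ workers with $K$ steps and at most $R\ge2$ commits each, the min-max error is, up to constants, the smaller of $LB^2$ and*
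$$\frac{LB^2}{K^2}+\frac{\sigma B}{\sqrt{MK}}+\min\Big\{\frac{\sigma B}{\sqrt K},\ \frac{(L\sigma^4B^6)^{1/5}}{(MKR)^{2/5}}\Big\}.$$

Unlike the communication term in (1), this one decreases when workers are added or made faster.

### 4.2 The Impact of $\epsilon$ on the Error

A protocol has *imbalance $\epsilon$* if the commit counts of any two workers differ by at most $\epsilon$ at every moment, whatever the oracle returns. For an integer $R\ge2$, let $\mathrm{err}_\epsilon(R)$ be the min-max error of such protocols under the budget $[0,R]^M$. Put
$$V(N)=\sum_{i:K_i\ge N}K_i,\qquad U_x(N)=K_1+\mathbf 1\{N\le x\}\,V(N),\qquad \lambda=1+\ln M.$$

**Theorem 2 (Imbalance).** *Under Assumptions 1–4, for all speeds and all integers $R\ge2$:*

*(a) $\mathrm{err}_2(R)=\Theta(\mathrm{err}_\infty(R))$.*

*(b) $\Omega(\Phi[U_{\lambda R}])\le\mathrm{err}_1(R)\le O(\Phi[U_R])$.*

Timers with a common period have imbalance one, whatever their phases. Part (b) therefore covers ADSP with any preset commit rate, provided that the workers meet their targets and the iterates satisfy Assumption 3. Changing the local optimizer or the aggregation rule cannot avoid this bound. The proof is in Appendix B.

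## 5 Performance Evaluation

We compare the commit rules analytically, at the same total number of commits. Let $\mathrm{err}_{\rm pool}(R)$ be the min-max error under the budget $\{r\ge0:\sum_ir_i\le MR\}$. Then
$$\mathrm{err}_{\rm pool}(R)\le\mathrm{err}_\infty(R)\le\mathrm{err}_2(R)\le\mathrm{err}_1(R).$$

**Theorem 3 (Cost of the commit rules).** *Under Assumptions 1–4, for all speeds, all $L,B,\sigma$ and all integers $R\ge2$,*
$$\mathrm{err}_1(R)=O(M^{2/5})\,\mathrm{err}_{\rm pool}(R),\qquad \mathrm{err}_2(R)=O(M^{2/9})\,\mathrm{err}_{\rm pool}(R).$$
*Conversely, for every $M$ and every such $R$:*

*(a) There are identical speeds and a noise level for which $\mathrm{err}_1(R)=\Omega((M/\lambda)^{2/5})\,\mathrm{err}_2(R)$.*

*(b) There are speeds taking at most two values and a noise level for which $\mathrm{err}_\infty(R)=\Omega(M^{2/9})\,\mathrm{err}_{\rm pool}(R)$.*

The two losses have different causes. Even spacing is costly for identical workers, because it limits the number of sequential updates. Equal totals are costly for unequal workers, because they reserve commits for devices that contribute little. The proof is in Appendix C.

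## 6 Concluding Remarks

We have determined the optimal error of smooth stochastic convex learning under commit budgets, and how far ADSP's commit rules can fall short of it. In this model, a worker should spend its commits in pairs around a burst of computation, and it may idle in between.

A logarithmic gap remains for $\epsilon=1$, as it does in (1). The lower bounds use polynomially large dimension and a general bounded-variance oracle, so more structured problems may allow better rates. The upper bounds do not cover different data distributions across workers or commit latency.

## Appendix A: Proof of Theorem 1

### A.1 The Upper Bound

Fix $N\le K_1$ and a maximizer $r$ in (2). Write $S_{\mathcal R}(N)=K_1+P$.

If $P<16K_1$, the fastest worker alone makes $K_1\ge\max\{N,S_{\mathcal R}(N)/17\}$ iterations of AC-SA. This gives the required error for this $N$.

Suppose that $P\ge16K_1$. Consider the choices $a_i=\min\{N,\lfloor r_i/2\rfloor\}$ for all $i$, and $a_i=1$ for all $i$. Both respect the budget. Since
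$$\min\{N,r_i\}\le2\min\{N,\lfloor r_i/2\rfloor\}+2,$$
one of them satisfies $\sum_{K_i\ge N}a_iK_i/N\ge P/4$. For $K_i\ge N$ we have $b_i\ge K_i/(2N)$, so this choice gives $\sum_ia_ib_i\ge P/8$.

During step 2 of Relay, any two loads differ by at most $b_1$. Indeed, if only one of two slots receives $b_i\le b_1$, it is the lighter one. Hence
$$b\ \ge\ \frac{P}{8N}-\frac{K_1}{N}\ \ge\ \frac{P}{16N}\ \ge\ \frac{S_{\mathcal R}(N)}{17N}.\tag{3}$$
Lan's bound gives error $O(LB^2/N^2+\sigma B/\sqrt{S_{\mathcal R}(N)})$. Choosing the best $N$, or outputting $0$, proves the upper bound.

### A.2 The Hard Instance

Fix an integer $N\ge1$ and $p\in(0,1]$. Put $n=6N$ and $\delta=Bn^{-3/2}$. Let $u_1,\dots,u_n$ be uniformly random orthonormal vectors in $\mathbb R^d$. For a point $W$, write $w_0=n\delta$ and $w_j=\langle u_j,W\rangle$ for $j\ge1$.

Define the convex nondecreasing function $\psi$ by $\psi(0)=0$ and
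$$\psi'(z)=\tfrac L4\min\{\delta,\max\{0,z-\delta\}\}.$$
Set $h_j(W)=\psi(w_j-w_{j+1})$ for $0\le j<n$, set $h_n=0$, and let $f=\sum_jh_j$.

The linear part of $W\mapsto(w_j-w_{j+1})_j$ has norm at most $2$, so $f$ is convex and $L$-smooth. It is nonnegative and vanishes at $\sum_{j\ge1}(n-j)\delta u_j$, which has norm at most $B$. Thus Assumption 1 holds.

If $|w_{2N}|\le\delta/2$, the first $2N$ differences $w_j-w_{j+1}$ have average at least $2\delta$. By Jensen's inequality,
$$|w_{2N}|\le\delta/2\quad\Longrightarrow\quad f(W)-\min f\ \ge\ 2N\psi(2\delta)=\frac{LB^2}{864N^2}.\tag{4}$$

Let $\pi=\pi(W)$ be the largest $j\in\{0,\dots,n\}$ with $|w_j|>\delta/2$. The oracle draws a coin $\xi\sim\mathrm{Bernoulli}(p)$ and returns
$$g=\sum_{j<\pi}\nabla h_j(W)+\frac\xi p\nabla h_\pi(W).\tag{5}$$
We have $\nabla h_j(W)=0$ for $j>\pi$, so $g$ is unbiased. Its variance is zero when $p=1$, and is always at most
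$$\frac{2(L\delta/4)^2}{p}=\frac{L^2B^2}{1728N^3p}.\tag{6}$$

### A.3 What Each Party Can Know

*Stretch $(i,r)$* consists of the steps that worker $i$ starts after exactly $r$ commits. It opens at the $r$-th commit, or at time zero if $r=0$. Give each stretch its own infinite sequence of independent coins, and let its $k$-th step use the $k$-th coin.

We define an *ideal run* of the protocol, in which each party has an integer *level*, initially zero.

- A commit raises both participants to the larger of their levels.
- A step started at level $\ell$ is answered by (5), with the maximum defining $\pi$ restricted to $j\le\ell$.
- When that step finishes, the worker's level becomes the larger of its current level and $\ell+\xi$.

The answer to such a step depends on the directions only through those $u_j$ with $j\le\ell+\xi$.

**Lemma 1.** *Let $R_{\max}$ bound every commit count, put $Q=1+(R_{\max}+1)\sum_iK_i$, and let $d\ge n+40nQ\rho^2/\delta^2$. With probability at least $0.9$, the real and ideal runs coincide, and $|\langle u_j,\hat W\rangle|\le\delta/2$ for every $j\le n$ above the final level of the PS.*

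**Proof.** Fix the seed, the coins and an index $1\le j\le n$. Define *run $j$* like the ideal run, with one change: a party halts just before any event that would raise its level to $j$ or more. A halted party does nothing further, and a party that tries to commit with it halts too. Run $j$ depends on the directions only through $u_1,\dots,u_{j-1}$.

For each stretch opened in run $j$, list the points that its worker would query if the PS never contacted it again. End the list when the worker halts, starts a commit or runs out of time. Let $\mathcal Q_j$ contain all these points, together with the output of run $j$ if there is one. Then $|\mathcal Q_j|\le Q$, and $\mathcal Q_j$ is determined by $u_1,\dots,u_{j-1}$.

In the ideal run, consider the period before the PS reaches level $j$ or more. No commit in this period involves a party of level at least $j$, because every commit involves the PS. By induction over events, the parties below level $j$ have the same histories as in run $j$ throughout this period.

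Any query made below level $j$ belongs to a stretch that opened in this period, since a later commit would have raised the worker to level at least $j$. That stretch opens from the same state in run $j$, and no commit occurs between its opening and the query. The query therefore lies in $\mathcal Q_j$. So does the output, if the PS finishes below level $j$.

Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\langle u_j,W\rangle^2\le\rho^2/(d-n)$ for each $W\in\mathcal Q_j$. By Markov's inequality and a union bound, with probability at least
$$1-\frac{4nQ\rho^2}{\delta^2(d-n)}\ge0.9,$$
we have $|\langle u_j,W\rangle|\le\delta/2$ for all $j$ and all $W\in\mathcal Q_j$. On this event, restricting the maximum in $\pi$ changes no answer. The two runs therefore coincide, and the claim about $\hat W$ follows. ∎

### A.4 Charging Progress to Commits

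A worker that falls behind can regain the highest level through its own coins, without a commit. To control this effect, we compare all levels with a clock that advances $N$ times during training.

**Lemma 2.** *Suppose that $N=K_1$, or that $N<K_1$ and $p\le N/(1728S_{\mathcal R}(N))$. In the ideal run of any protocol with budget $\mathcal R$, all levels stay below $2N$ with probability at least $0.99$.*

**Proof.** Put $q_i=K_i/N$. For a stretch $s$ of worker $i$, let $Y_k$ be the sum of its first $k$ coins. At any moment define its *excess*
$$X_s=\max_k\big(Y_k-\lfloor k/q_i\rfloor\big),$$
where $k$ ranges from $0$ to the number of steps it has finished. Each $X_s$ starts at zero and never decreases.

We claim that at every time $t$,
$$\text{highest level}\ \le\ \lfloor Nt\rfloor+\sum_sX_s.\tag{7}$$
We argue by induction over events. Commits do not raise the highest level, so consider the completion, at time $t$, of step $k$ of a stretch $s$. Let the first step of $s$ start at time $t_0$ and level $\ell_0$. At that moment $X_s=0$, so
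$$\ell_0\le\lfloor Nt_0\rfloor+\sum_{s'\ne s}X_{s'}.$$
The new level offered by step $k$ is $\ell_0+Y_k$. Since $t\ge t_0+k/K_i$, we have $\lfloor Nt\rfloor\ge\lfloor Nt_0\rfloor+\lfloor k/q_i\rfloor$. This proves (7).

If $K_i\le N$, then $Y_k\le k\le\lfloor k/q_i\rfloor$, so every stretch of worker $i$ has zero excess. This settles the case $N=K_1$.

Now let $K_i>N$. The hypothesis gives $pq_i\le1/1728$. At step $k$ the excess rises by at most one, and only if coin $k$ equals one and $Y_{k-1}\ge\lfloor k/q_i\rfloor$. Markov's inequality applied to $2^{Y_{k-1}}$ gives
$$\Pr\big(Y_{k-1}\ge\lfloor k/q_i\rfloor\big)\le2e^{pk}\,2^{-k/q_i}\le2e^{-2k/(3q_i)}.$$
Even if the stretch ran forever, its expected excess would thus be at most
$$2p\sum_{k\ge1}e^{-2k/(3q_i)}\le3pq_i.$$

Let $\bar r_i$ be the expected number of commits of worker $i$. Whether a stretch opens is decided before its coins are read. Hence the expected total excess of worker $i$ is at most $3pq_i(\bar r_i+1)$. It is also at most $pK_i$, because each of the worker's at most $K_i$ steps reads one fresh coin.

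By convexity, $\bar r\in\mathcal R$, and so $r'=\frac23\bar r+\frac13(2,\dots,2)\in\mathcal R$. Since $3(\bar r_i+1)=\frac92r_i'$,
$$\mathbb E\sum_sX_s\le\frac{9p}{2}\sum_{K_i>N}K_i\min\Big\{1,\frac{r_i'}N\Big\}\le\frac{9p}2S_{\mathcal R}(N)\le\frac N{384}.$$
Markov's inequality and (7) complete the proof. ∎

### A.5 The Lower Bound

Let $S\ge K_1$ be a function on $\{1,\dots,K_1\}$. Call $N$ *hard* if $N=K_1$, or if $N<K_1$ and $\sigma^2N^4\ge L^2B^2S(N)$. Set $p=1$ in the first case and $p=N/(1728S(N))$ in the second. By (6), the oracle then satisfies Assumption 2.

**Lemma 3.** *Consider a class of protocols obeying a budget. Suppose that for every hard $N$, with this $p$, the ideal run of every protocol in the class leaves the PS below level $2N$ with probability at least $0.49$. Then the min-max error of the class is $\Omega(\Phi[S])$.*

**Proof.** Take the smallest hard $N$. By Lemma 1, the real output satisfies $|\langle u_{2N},\hat W\rangle|\le\delta/2$ with probability at least $1/3$. By (4) and averaging, some fixed choice of directions gives expected error at least $LB^2/(2592N^2)$.

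If $N=1$, use $\Phi[S]\le LB^2$. Otherwise $N-1$ is not hard, so $\sigma B/\sqrt{S(N-1)}<LB^2/(N-1)^2$. Therefore
$$\Phi[S]\le\frac{2LB^2}{(N-1)^2}\le\frac{8LB^2}{N^2}.\qquad∎$$

Lemma 2 verifies the hypothesis of Lemma 3 for $S=S_{\mathcal R}$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

For the budget $[0,R]^M$, formula (2) becomes
$$S_{\rm eq}(N)=K_1+V(N)\min\{1,R/N\}.$$

**Part (a).** Both fallbacks have imbalance at most one. It remains to treat $N\le K_1$ with $P=S_{\rm eq}(N)-K_1\ge16K_1$.

Let $a=\min\{N,\lfloor R/2\rfloor\}$, so $a\ge\min\{N,R\}/3$. Form a cycle of $\lfloor N/a\rfloor$ slots, each of length $1/N$. Assign every worker to one slot of the cycle by the greedy rule, and repeat the cycle $a$ times. Every worker commits twice per cycle, so it makes at most $R$ commits and the imbalance is at most two.

The average load is at least $a\sum_ib_i/N\ge P/(6N)$, so (3) still holds. There are $a\lfloor N/a\rfloor\ge N/2$ iterations. Thus $\mathrm{err}_2(R)=O(\Phi[S_{\rm eq}])$, and Theorem 1 gives (a).

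**Part (b), upper bound.** Fix $N\le K_1$. If $N>R$, use the fastest worker alone.

If $N\le R$, run $\lceil N/2\rceil$ synchronous AC-SA iterations with batch size $\sum_i\lfloor K_i/N\rfloor\ge V(N)/(2N)$. Each iteration needs one pass of commits to collect gradients. Each except the first also needs one pass to distribute the query point. This uses at most $R$ commits per worker, with imbalance one. Since $V(N)\ge U_R(N)/2$, Lan's bound gives the claim.

**Part (b), lower bound.** Apply Lemma 3 with $S=U_{\lambda R}$, and let $N$ be hard. Lemma 2 applies if $N=K_1$. It also applies if $N\le\lambda R$, because then $S(N)\ge S_{\rm eq}(N)$. We may therefore assume that $\lambda R<N<K_1$ and $p=N/(1728K_1)$.

Let $Y^{i,r}$ be the sum of the coins used in stretch $(i,r)$, and put
$$\Lambda_r=\sum_{s=0}^{r-1}\max_iY^{i,s}.$$
We claim that after any worker's $r$-th commit, both it and the PS have level at most $\Lambda_r$. We also claim that steps in stretch $(i,r)$ offer levels at most $\Lambda_{r+1}$.

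Both claims follow by induction over events. When a worker makes its $r$-th commit, no worker has made an $(r+1)$-th, so the PS has level at most $\Lambda_r$. The worker's own level comes from earlier commits and earlier stretches, so it is at most $\Lambda_r$ too. The same bound holds when the first step of stretch $(i,r)$ starts, and that stretch adds at most $Y^{i,r}$. In particular, the PS finishes at level at most $\Lambda_R$.

Let $\tau_r$ be the first time at which all workers have made $r$ commits, or $1$ if this never happens. Set $\tau_{-1}=\tau_0=0$. With imbalance one, all steps of stretch $(i,r)$ start in $[\tau_{r-1},\tau_{r+1}]$. Their number is therefore at most $K_1(\tau_{r+1}-\tau_{r-1})+1$.

For the infinite coin sequence of this stretch, let $Z^{i,r}=\sup_{k\ge0}(Y_k-2pk)$. The process $e^{Y_k-2pk}$ is a supermartingale, since $1+p(e-1)\le e^{2p}$. The maximal inequality gives $\Pr(Z^{i,r}>z)\le e^{-z}$, and hence
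$$\mathbb E\max_iZ^{i,r}\le\int_0^\infty\min\{1,Me^{-z}\}\,dz=\lambda.$$
The lengths $\tau_{r+1}-\tau_{r-1}$ sum to at most $2$, and $R<K_1$. Therefore
$$\mathbb E\Lambda_R\le\lambda R+2p(2K_1+R)\le N+\frac{N}{288}.$$
By Markov's inequality, $\Pr(\Lambda_R<2N)\ge0.49$, as Lemma 3 requires. ∎

## Appendix C: Proofs of Corollary 1 and Theorem 3

**Corollary 1.** For identical workers,
$$\frac1{\sqrt{S_{\rm eq}(N)}}=\Theta\Big(\min\Big\{\frac1{\sqrt K},\ \frac1{\sqrt{MK}}+\sqrt{\frac{N}{MKR}}\Big\}\Big).$$
For $\alpha>0$ and $\beta\ge0$, the minimum of $\alpha/N^2+\beta\sqrt N$ over integers $1\le N\le K$ is
$$\Theta\big(\alpha/K^2+\beta+\alpha^{1/5}\beta^{4/5}\big).$$
Each of the three terms is a lower bound, the last by taking a weighted geometric mean. For the upper bound, take $N=\min\{K,\lceil(\alpha/\beta)^{2/5}\rceil\}$, or $N=K$ if $\beta=0$. Substitute $\alpha=LB^2$ and $\beta=\sigma B/\sqrt{MKR}$, note that $\beta\le\sigma B/\sqrt{MK}$, and apply Theorem 1. ∎

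**Theorem 3, upper bounds.** Let $S_{\rm pool}$ be (2) for the pooled budget. By Theorems 1 and 2, it suffices to compare $\Phi[U_R]$ and $\Phi[S_{\rm eq}]$ with $E=\Phi[S_{\rm pool}]$. If $E=LB^2$, there is nothing to prove. Otherwise let $N$ attain $E$, and put $S=S_{\rm pool}(N)$ and $\gamma=MR/N$. Then
$$S\le K_1+V(N),\qquad S\le(1+\gamma)K_1.$$
If $N\le R$, then $U_R(N)=S_{\rm eq}(N)\ge S$, and we are done. Assume that $x=N/R=M/\gamma>1$. We make three comparisons.

- Both $U_R(N)$ and $S_{\rm eq}(N)$ are at least $K_1$. Hence both $\Phi[U_R]$ and $\Phi[S_{\rm eq}]$ are at most $\sqrt{1+\gamma}\,E$.
- Since $V$ is nonincreasing, $U_R(R)\ge S$. Hence $\Phi[U_R]\le x^2E$.
- For $N'=\lceil Rx^{4/5}\rceil\le N$, we have $S_{\rm eq}(N')\ge SR/N'\ge S/(2x^{4/5})$. Hence $\Phi[S_{\rm eq}]\le\sqrt2\,x^{2/5}E$.

Splitting at $\gamma=M^{4/5}$ and at $\gamma=M^{4/9}$, respectively, gives
$$\min\{\sqrt{1+\gamma},(M/\gamma)^2\}\le\sqrt2M^{2/5},\qquad\min\{\sqrt{1+\gamma},\sqrt2(M/\gamma)^{2/5}\}\le\sqrt2M^{2/9}.$$

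**Theorem 3(a).** Let $\gamma=(M/\lambda)^{4/5}$ and $N=\lceil MR/\gamma\rceil$, and give every worker $K=N$ steps. Choose $\sigma$ so that
$$\frac{\sigma B}{\sqrt{\gamma K}}=\frac{LB^2}{N^2}=:E.\tag{8}$$
We have $S_{\rm eq}(N)\ge\gamma K/2$, so $\mathrm{err}_2(R)=O(E)$.

Now consider a candidate $N'$ in $\Phi[U_{\lambda R}]$. If $N'\le\lambda R$, its first term is at least $(M/(\gamma\lambda))^2E=\sqrt\gamma\,E$. The cap $LB^2$ is at least this large too. If $N'>\lambda R$, its second term is $\sigma B/\sqrt K=\sqrt\gamma\,E$. Theorem 2(b) gives $\mathrm{err}_1(R)=\Omega((M/\lambda)^{2/5}E)$.

**Theorem 3(b).** Let $\gamma=\lceil M^{4/9}\rceil$, $x=\lfloor M/\gamma\rfloor=\Theta(M^{5/9})$ and $N=Rx$. Give $\gamma$ workers $K=MR$ steps each, and the others one step each. Choose $\sigma$ by (8).

The pooled budget allows $N$ commits for each fast worker. Thus $S_{\rm pool}(N)\ge\gamma K$ and $\mathrm{err}_{\rm pool}(R)=O(E)$.

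With equal budgets, $S_{\rm eq}(N')\le2K+\gamma KR/N'$. If $N'\le Rx^{4/5}$, the first term in $\Phi[S_{\rm eq}]$ is at least $x^{2/5}E$, as is the cap $LB^2$. Otherwise the second term is at least $(2/\gamma+x^{-4/5})^{-1/2}E$. Both bounds are $\Omega(M^{2/9}E)$, and Theorem 1 completes the proof. ∎
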